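# On the Size of Distilled Sets with Hard Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) with regularization $\lambda$ can be distilled, with error $O(\lambda)$, into about $d_\lambda$ examples, where $d_\lambda$ is the number of effective degrees of freedom. The known proofs store the data in real-valued labels or weights. We ask whether the synthetic inputs can store it instead: labels must be $\pm1$, examples carry no weights, and the learner is unchanged. For radial kernels we prove a dichotomy. Hard labels cost only a factor $\lambda^{-o(1)}$, on all bounded datasets in all dimensions, if and only if the kernel is infinitely differentiable. For the Gaussian kernel, $O((d_\lambda+L)L/\log L)$ examples suffice, where $L=\log(1/\lambda)$. For every non-smooth kernel, some datasets with $d_\lambda=O(L)$ need $\lambda^{-\Omega(1)}$ examples. The largest possible cost is a factor $\Theta(\lambda^{-1/2})$, and the Laplace kernel attains it.

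## 1 Introduction

Dataset distillation [2] replaces a training set by a few synthetic examples that train nearly the same model. Maalouf, Tukan, Loo, Hasani, Lechner and Rus [1] gave the first size bound for KRR with shift-invariant kernels: order $d_\lambda\log d_\lambda$ examples, for squared error $8\lambda$. Their proof starts from an *arbitrary* matrix of inputs and solves linear systems for real labels and coefficients. It therefore says nothing about what synthetic inputs can achieve.

Many distillation methods work the other way around. They fix one class label per example and optimize only the inputs [2, 3, 4]. Experiments suggest that the difference is large, and that soft labels account for much of the success of recent methods [5]. Is this a failure of optimization, or do small hard-label sets not exist? We show that the answer depends on the smoothness of the kernel.

**For smooth kernels, hard labels are almost free.** In Section 4 we construct unweighted sets with labels $\pm1$ and size $(1+d_\lambda)\lambda^{-o(1)}$. Running KRR on them, with the original kernel and the original $\lambda$, gives squared error at most $\lambda$. The inputs need only be bounded, and the constants do not depend on the dimension or the sample size.

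**For all other radial kernels, hard labels are polynomially expensive.** In Section 5 we prove this in every dimension, even when the ridge parameter may be retuned. For the Laplace kernel we determine the cost up to a constant factor.

| Kernel | Worst-case size with real labels | Worst-case size with hard labels |
|---|---|---|
| Gaussian | $O(1+d_\lambda)$ | $O((d_\lambda+L)L/\log L)$ |
| any smooth radial kernel | $O(1+d_\lambda)$ | at most $(1+d_\lambda)\lambda^{-o(1)}$ |
| Matérn, smoothness $\nu\ge 1/2$ | $O(1+d_\lambda)$ | $(1+d_\lambda)\lambda^{-\Theta(1/\nu)}$ |
| Laplace | $O(1+d_\lambda)$ | $\Theta((1+d_\lambda)/\sqrt\lambda)$ |

*Table 1. Inputs lie in the unit ball. The middle column follows from known sparsification results. The last column is proved here.*

## 2 Related work

**Coresets.** Spectral sparsification [11, 12] selects $O(1+d_\lambda)$ training inputs that suffice once real weights and labels are allowed. We use it as our first step. Unweighted subsets are produced by discrepancy and thinning methods [13, 14], whose sizes are polynomial in the inverse error. Remark 11 shows that this is unavoidable for subsets.

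**Dataset distillation.** Kernel Inducing Points [3] optimizes inputs through the KRR solution, with or without label learning. Exact distillation of linear and kernel regression is studied in [6, 7]. In particular, Chen, Huang and Weng [7] need only one example per class when the feature map is surjective, which excludes the kernels considered here. Recent theory treats loss matching for linear regression [8], gradient-based feature learning [9], and the effect of source sampling on hard-label distribution matching [10]. Soft labels are known to reduce the number of prototypes for nearest-neighbor rules [21]. We know of no earlier hard-label bound for KRR that is nearly linear in $d_\lambda$, and no proof that such a bound can fail.

**From hard labels to equal-weight quadrature.** The examples in one class form a quadrature rule with equal weights. Our Lemma 8 adapts the Brouwer-degree argument that Bondarenko, Radchenko and Viazovska used for spherical designs [15]. Closely related one-dimensional results are due to Kane [16] and to Gilboa and Peled [17]. Encoding a smooth signal by oversampled signs is the principle of one-bit quantization [18]. In KRR, however, the coefficient of each example depends on the trained predictor. Our general lower bound uses an inequality of Vybíral [19].

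**Goal.** We determine for which radial kernels a size bound like that of [1] survives when labels are hard.

## 3 Background

**Notations.** Throughout, $0<\lambda\le10^{-4}$ and $L=\log(1/\lambda)$. The kernel $k$ on $\mathbb R^d$ is continuous and positive definite, with $k(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$ and feature map $\phi(x)=k(x,\cdot)$. Thus $|u(x)|\le\|u\|$ for all $u\in\mathcal H$. For inputs $X=(x_1,\dots,x_n)$, put
$$\|u\|_X^2=\frac1n\sum_i u(x_i)^2,\qquad \Sigma=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i),\qquad d_\lambda=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}.$$
This is the $d_\lambda$ of [1]. It is at most the number of distinct inputs.

### 3.1 Kernel ridge regression

Let $f$ be the minimizer of $\mathcal L(u)=\frac1n\sum_i(y_i-u(x_i))^2+\lambda\|u\|^2$.

A *hard-label set* $S$ of size $m$ is a list of pairs $(s_j,\sigma_j)\in\mathbb R^d\times\{\pm1\}$, with repetitions allowed. We write $\Sigma_S$ for its covariance operator. Its KRR solution $g$ is the unique solution of
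$$\frac1m\sum_{j=1}^m\big(\sigma_j-g(s_j)\big)\phi(s_j)=\lambda g.\tag{1}$$
Comparison with the zero function shows that the mean squared residual of $g$ is at most $1$. Hence
$$g=\sum_j\alpha_j\phi(s_j),\qquad \alpha_j=\frac{\sigma_j-g(s_j)}{m\lambda},\qquad \sum_j|\alpha_j|\le\frac1\lambda.\tag{2}$$

**Assumption 1.** $\|f\|\le1/2$.

**Definition 2.** The set $S$ *distills* $(X,y)$ if $\|g-f\|_X^2\le8\lambda$ and $\|g\|\le1$. Let $m^*(X,y)$ be the least size of such a set. The *price of hard labels* is
$$P_k(\lambda)=\sup\frac{m^*(X,y)}{1+d_\lambda}.$$
The supremum runs over all dimensions and all datasets in the unit ball that have labels $\pm1$ and satisfy Assumption 1.

**The role of these conventions.** The paper [1] assumes $\|f\|\le1$ and enforces this by rescaling the labels. We can do the same, because our upper bounds allow arbitrary real $y$. Applied to $y/A$ with $A=2\|f\|$, they give a set with labels $\pm1$ for which $Ag$ approximates $f$. The factor $A$ does not change the predicted class.

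The error $8\lambda$ is that of [1]. The bound on $\|g\|$ is natural because
$$\mathcal L(g)-\mathcal L(f)=\|g-f\|_X^2+\lambda\|g-f\|^2.$$
Up to constants, Definition 2 therefore asks that $g$ minimize the original objective to within $O(\lambda)$.

### 3.2 Radial kernels

We call $k$ *radial* if
$$k(x,x')=\int_{[0,\infty)} e^{-v|x-x'|^2/2}\,\mu(dv)$$
for a probability measure $\mu$ that is not concentrated at $0$. By Schoenberg's theorem, these are the nonconstant, normalized, continuous functions of distance that are positive definite in every dimension. In Fourier form, $k(x,x')=\mathbb E e^{i\langle\omega,x-x'\rangle}$, where $v\sim\mu$ and $\omega\sim N(0,vI)$.

We call $k$ *smooth* if all moments of $\mu$ are finite, which is equivalent to $k\in C^\infty$. The Gaussian kernel, with $v=1$, is smooth. For the Matérn kernel of smoothness $\nu$, the variable $1/v$ has a Gamma law of shape $\nu$, so $\mu([t,\infty))\asymp t^{-\nu}$. The Laplace kernel $e^{-|x-x'|}$ is the case $\nu=1/2$. On the sphere, it has the same function space as the ReLU neural tangent kernel [20].

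We use the following two published results.

**Theorem 3 (Consequence of [12]).** For every $\tau>0$ there are $N_0=O(1+d_\tau)$ training inputs $z_j$ and weights $w_j>0$ such that $\sum_jw_j\le3/2$ and
$$\Sigma+\tau\preceq2(\Sigma_w+\tau),\qquad\text{where }\Sigma_w=\sum_jw_j\,\phi(z_j)\otimes\phi(z_j).$$

The statement in [12] is as follows. If $\|B\|_{\rm op}\le1$ and $\|B\|_F^2\le D$ with $D\ge1$, then some diagonal matrix $W$ with $O(D/\varepsilon^2)$ nonzero entries satisfies $\|B^\top W^2B-B^\top B\|_{\rm op}\le\varepsilon$. To obtain Theorem 3, take the rows $(2n)^{-1/2}\big((\Sigma+\tau)^{-1/2}\phi(x_i),\,1\big)$, set $\varepsilon=1/4$ and $w_i=W_{ii}^2/n$, and read off the two diagonal blocks.

**Theorem 4 (Corollary 2 of [19]).** If $B$ is a real positive semidefinite $p\times p$ matrix with unit diagonal, then $\sum_{i,j}a_ia_jB_{ij}^2\ge(\sum_ia_i)^2/p$ for all $a\in\mathbb R^p$.

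## 4 Main result: when do small hard-label sets exist?

**Theorem 5 (The price of hard labels).** Let $k$ be a radial kernel.

(i) If $k$ is smooth, then $P_k(\lambda)\le\lambda^{-o(1)}$ as $\lambda\to0$.

(ii) If $k$ is not smooth, then there is $a>0$ such that $P_k(\lambda)\ge\lambda^{-a}$ for arbitrarily small $\lambda$.

(iii) In all cases $P_k(\lambda)=O(\lambda^{-1/2})$. For the Laplace kernel, $P_k(\lambda)=\Theta(\lambda^{-1/2})$.

Part (i) follows from Theorem 6, part (ii) from Theorem 13, and part (iii) from Proposition 10 and Theorem 14. This section proves the upper bounds.

**Theorem 6 (Existence of small hard-label sets).** Let $k$ be radial. Let $X$ lie in a ball of radius $R\ge1$, let $y\in\mathbb R^n$ satisfy Assumption 1, and let $\tau\ge10^4\lambda^2$. In particular, $\tau=\lambda$ is allowed. There is a hard-label set of size $O((d_\tau+L)M)$ with
$$\|g-f\|_X^2\le\tau\qquad\text{and}\qquad\|g\|\le1,$$
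where $M$ may be chosen as follows.

(i) If $\int v^q\mu(dv)<\infty$ for an integer $q\ge1$, then $M=O(R\lambda^{-2/q})$.

(ii) For the Gaussian kernel, $M=O(R^2+L)$. For fixed $R$, $M=O_R(L/\log L)$.

The other implied constants depend only on $\mu$ and $q$.

The idea is the following. A class label cannot encode a real number, and neither can a small integer multiplicity. We therefore join the centers of a kernel expansion by a polygon and spread both classes along it, in proportions that contribute zero to (1). Once the centers are connected, only the total size of each class must be an integer. Smoothness then lets us replace each class by a short equal-weight quadrature rule.

### 4.1 From a kernel expansion to hard labels

The next theorem holds for any kernel as in Section 3, radial or not.

**Theorem 7 (Conversion).** Let $h=\sum_{j=1}^N\beta_j\phi(z_j)$ satisfy
$$\|h\|\le\frac34,\qquad\lambda\sum_j|\beta_j|\le\frac18,\qquad\Delta:=\max_jh(z_j)-\min_jh(z_j)>0.$$
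Suppose that, on each edge of the closed polygon $z_1,\dots,z_N$, the map $\phi$ is uniformly within $\eta\le1/2$ of an $\mathcal H$-valued polynomial of degree at most $M$, where $M\ge1$. Then for every integer $m\ge5120NM+8/\Delta$ there is a hard-label set of size $m$, with inputs on the polygon, such that $\|g-h\|\le14\eta/\lambda$.

We first establish the quadrature rule.

**Lemma 8.** Let $\mathbb T=\mathbb R/N\pi\mathbb Z$ and $q\ge1$. Let $V$ be the space of continuous $P:\mathbb T\to\mathbb R$ such that, for each $j$, the function $P(j\pi+\theta)$ is a polynomial of degree at most $q$ in $\cos\theta$ for $\theta\in[0,\pi]$. Let $\rho$ be a measure on $\mathbb T$ of integer mass $m'$ that dominates $80q/\pi$ times Lebesgue measure. Then there are $\theta_1,\dots,\theta_{m'}\in\mathbb T$ with
$$\sum_iP(\theta_i)=\int P\,d\rho\qquad\text{for all }P\in V.$$

*Proof.* The derivative $P'$ vanishes at multiples of $\pi$, so it is Lipschitz on $\mathbb T$. On each piece it is an odd trigonometric polynomial of degree at most $q$. Bernstein's inequality in $L_1$ [22], together with this symmetry, gives
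$$\|P''\|_1\le q\|P'\|_1.\tag{3}$$

*Initial nodes.* Identify $\mathbb T$ with $(0,N\pi]$. Let $G(u)=\min\{\theta:\rho((0,\theta])\ge u\}$ and $a_i=G(i-1/2)$ for $1\le i\le m'$. The function $G$ is monotone and $\int P\,d\rho=\int_0^{m'}P(G(u))\,du$. Therefore
$$\Big|\sum_iP(a_i)-\int P\,d\rho\Big|\le\|P'\|_1.\tag{4}$$
Divide $\mathbb T$ into half-open arcs $I_l=((l-1)\ell,l\ell]$ of length $\ell=\pi/(80q)$. Each arc has mass at least $1$, so it contains a node. Select one node $b_l$ in each arc.

*Moving the nodes.* Given $P\in V$, move each $b_l$ to $b_l+2\ell\xi_l$, where $\xi_l$ is $P'(b_l)$ clipped to $[-1,1]$. Leave the other nodes in place, and call the resulting nodes $\theta_i(P)$. Since $\xi_lP'(b_l)\ge|P'(b_l)|-1$, the move increases the value of $P$ at the node by at least
$$2\ell\Big(|P'(b_l)|-1-\int_{b_l-2\ell}^{b_l+2\ell}|P''|\Big).$$
Moreover, $|P'(b_l)|\ge\ell^{-1}\int_{I_l}|P'|-\int_{I_l}|P''|$, and $[b_l-2\ell,b_l+2\ell]$ lies within the five arcs centered at $I_l$. By (3), the total increase is at least
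$$(2-12\ell q)\|P'\|_1-2N\pi\ge\tfrac32\|P'\|_1-2N\pi.$$

*A zero of the error.* Define the linear functional $E_P(U)=\sum_iU(\theta_i(P))-\int U\,d\rho$ on $V$. It vanishes on constants and depends continuously on $P$. By (4),
$$E_P(P)\ge\tfrac12\|P'\|_1-2N\pi.$$
Let $V_0\subset V$ be the subspace of functions with Lebesgue mean zero, identified with its dual by an inner product. It is finite-dimensional, and $\|P'\|_1$ is a norm on it. Thus the vector field $P\mapsto E_P$ points outward on a large sphere of $V_0$. By Brouwer's theorem it vanishes at some $P$, and the nodes $\theta_i(P)$ are as required. ∎

*Proof of Theorem 7.* Parametrize the polygon by
$$\Gamma(j\pi+\theta)=z_j+\frac{1-\cos\theta}2(z_{j+1}-z_j),\qquad0\le\theta\le\pi,$$
with indices modulo $N$. For $\sigma=\pm1$, let $F_\sigma=(\sigma-h\circ\Gamma)\,\phi\circ\Gamma$.

*A fractional solution.* For a positive measure $\rho_0$ on $\mathbb T$, to be chosen below, set
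$$\rho_\sigma=\frac{1+\sigma\,h\circ\Gamma}2\,\rho_0+\sum_{j:\ \sigma\beta_j>0}\frac{m\lambda|\beta_j|}{1-\sigma h(z_j)}\,\delta_{j\pi}.$$
Both measures are positive because $|h|\le3/4$. Since $\sum_\sigma(\sigma-h)(1+\sigma h)=0$, the contributions of $\rho_0$ cancel in the following sum. The atoms give
$$\sum_\sigma\int F_\sigma\,d\rho_\sigma=m\lambda\sum_j\beta_j\phi(z_j)=m\lambda h.\tag{5}$$

*Integer class sizes.* The displayed atoms have total mass $T\le4m\lambda\sum_j|\beta_j|\le m/2$. Let $\rho_0$ consist of the uniform measure of mass $m/4$, plus a mass $3m/4-T\ge m/4$ divided between a vertex maximizing $h$ and a vertex minimizing $h$. Then $\rho_++\rho_-$ has mass $m$.

As the division varies, the mass of $\rho_+$ sweeps an interval of length at least $m\Delta/8\ge1$. Choose the division so that this mass is an integer. The mass of $\rho_-$ is then an integer too.

*Discretization.* Each $\rho_\sigma$ dominates $m/(32N\pi)\ge160M/\pi$ times Lebesgue measure. Apply Lemma 8 to it with $q=2M$. For each resulting node $\theta$, put the example $(\Gamma(\theta),\sigma)$ into $S$.

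On each edge, correct the approximating polynomial by an affine function so that it agrees with $\phi$ at both endpoints. This gives a continuous map $\tilde\phi:\mathbb T\to\mathcal H$ within $2\eta$ of $\phi\circ\Gamma$. All scalar components of $\tilde F_\sigma=(\sigma-\langle h,\tilde\phi\rangle)\tilde\phi$ belong to $V$, so the nodes integrate $\tilde F_\sigma$ exactly. Pointwise,
$$\|F_\sigma-\tilde F_\sigma\|\le\tfrac74\cdot2\eta+\tfrac34\cdot2\eta(1+2\eta)\le7\eta.$$
Together with (5), this yields
$$\Big\|\frac1m\sum_j(\sigma_j-h(s_j))\phi(s_j)-\lambda h\Big\|\le14\eta.$$
By (1), the vector inside the norm equals $(\Sigma_S+\lambda)(g-h)$. Hence $\|g-h\|\le14\eta/\lambda$. ∎

### 4.2 Proof of Theorem 6

Theorem 7 requires $h$ to vary. We ensure this by adding an oscillation that is negligible on the data. The same function will be used in the lower bound.

**Lemma 9 (Wave packets).** Let $k$ be radial, let $e$ be a unit vector, let $\delta>0$, and let $r\ge1$ be an integer. Define
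$$\psi=\sum_{i=0}^r(-1)^i2^{-r}\binom ri\phi(x_0+i\delta e),\qquad Q(\delta)=\int e^{-\pi^2/(2\delta^2v)}\mu(dv),$$
where the integrand is $0$ at $v=0$. Then:

(a) $\|\psi\|^2\ge Q(\delta)/(20\sqrt r)$.

(b) $\sup|\psi|\le Q(\delta)^{3/4}+0.98^r$.

(c) $|\psi(x)|\le2^{-r}$ if $x$ is at distance at least $2r\delta$ from every center $x_0+i\delta e$.

*Proof.* Both $\psi(x)$ and $\|\psi\|^2$ are linear in $\mu$. It suffices to treat a single $v>0$ and then average, using Jensen's inequality for (b). Let $\theta=\delta\langle\omega,e\rangle/2$, which is centered normal with variance $\kappa^2=\delta^2v/4$. The Fourier form gives
$$\|\psi\|^2=\mathbb E\sin^{2r}\theta,\qquad|\psi(x)|\le\mathbb E|\sin\theta|^r,\qquad Q=e^{-\pi^2/(8\kappa^2)}.$$

(a) On $[\pi/2-r^{-1/2},\pi/2]$ we have $\sin^{2r}\theta\ge(1-\frac1{2r})^{2r}\ge1/4$. On this interval, the density of $\theta$ modulo $\pi$ is at least $Q/5$. For $\kappa\le1$, this follows from the normal density itself. For $\kappa\ge1$, the Fourier series of the wrapped density bounds it below by $\pi^{-1}(1-2\sum_{j\ge1}e^{-2j^2})>1/5$.

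(b) We have $\Pr(|\theta|\ge\sqrt3\pi/4)\le Q^{3/4}$ and $\sin(\sqrt3\pi/4)<0.98$.

(c) If $\delta^2vr\le1$, then $\mathbb E|\theta|^r\le(\kappa\sqrt r)^r\le2^{-r}$. Otherwise every kernel value in $\psi(x)$ is at most $e^{-2v\delta^2r^2}\le e^{-2r}$, and the absolute coefficients sum to $1$. ∎

*Proof of Theorem 6.* Center the ball at the origin.

*A short expansion.* Take $z_j$ and $w_j$ from Theorem 3. Put
$$h_0=(\Sigma_w+\tau)^{-1}\Sigma_wf,\qquad u=f-h_0=\tau(\Sigma_w+\tau)^{-1}f.$$
Then $\|h_0\|\le1/2$ and $\langle u,(\Sigma_w+\tau)u\rangle\le\tau/4$, so $\|u\|_X^2\le\tau/2$. Also $h_0=\tau^{-1}\sum_jw_ju(z_j)\phi(z_j)$. By Cauchy–Schwarz, its absolute coefficients sum to at most $\tau^{-1/2}\le1/(100\lambda)$. (Solving (1) for real labels that produce $h_0$ gives the middle column of Table 1.)

*Making it vary.* Take $\psi$ from Lemma 9 with $\delta=1$, $r=\lceil\log_2(1/\lambda)\rceil$ and $x_0=(R+2r)e$. Then $\|\psi\|\le1$, and $|\psi|\le\lambda$ on the data.

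The coefficients of $\psi$ sum to $0$ and their absolute values sum to $1$. Pairing them with the values of $\psi$ at its centers gives $\|\psi\|^2$. So $\psi$ oscillates on its centers by at least $2\|\psi\|^2$. Hence one of the two functions $h=h_0\pm\psi/4$ has
$$\Delta\ge\frac{Q(1)}{40\sqrt r}>0.$$
This $h$ also satisfies the other two inequalities required by Theorem 7.

*Conversion.* Let the polygon visit the points $z_j$, walk in unit steps from $Re$ to $(R+3r)e$, and return along the same steps. Give the additional vertices coefficient zero. There are $N=O(d_\tau+L)$ edges, each of length at most $2R$.

Apply Theorem 7 with $\eta=\lambda^2$. We obtain a set of size $O((d_\tau+L)M)$ with $\|g\|\le3/4+14\lambda\le1$ and
$$\|g-f\|_X\le\sqrt{\tau/2}+\lambda/4+14\lambda\le\sqrt\tau.$$

*The degree $M$.* If the $q$-th moment of $\mu$ is finite, the Fourier form shows that $\phi$ is $C^q$ along every unit direction, with
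$$\|\partial^q\phi\|^2=(2q-1)!!\int v^q\mu(dv).$$
Jackson's theorem [22] gives error $O((R/M)^q)$ on an edge for $M\ge q$. It applies to $\mathcal H$-valued maps because its approximant is linear in the function. This proves (i).

For the Gaussian kernel, Taylor expansion to degree $q-1$ at the midpoint of an edge has error at most $R^q\sqrt{(2q-1)!!}/q!\le(6R^2/q)^{q/2}$. This proves (ii). ∎

### 4.3 A bound for every kernel

Without smoothness, one can still write each real label in unary.

**Proposition 10.** For every kernel, $m^*(X,y)=O((1+d_\lambda)/\sqrt\lambda)$ under Assumption 1.

*Proof.* Apply Theorem 3 with $\tau=\lambda$, and repeat $z_j$ exactly $n_j=\lceil2(N_0w_j+1)/\sqrt\lambda\rceil$ times. Then $m\le6N_0/\sqrt\lambda$ and $n_j/m\ge w_j/3$. Hence $\Sigma+\lambda\preceq6(\Sigma_S+\lambda)$.

Choose the signs at $z_j$ to have mean $f(z_j)+\xi_j$, with $|\xi_j|\le1/n_j\le\sqrt\lambda/2$. Put $\zeta=m^{-1}\sum_jn_j\xi_j\phi(z_j)$. Then
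$$g=(\Sigma_S+\lambda)^{-1}(\Sigma_Sf+\zeta),\qquad\|(\Sigma_S+\lambda)^{-1/2}\zeta\|\le\sqrt\lambda/2.$$
It follows that $\|g\|\le1$ and $\|(\Sigma_S+\lambda)^{1/2}(g-f)\|\le\sqrt\lambda$. Thus $\|g-f\|_X^2\le6\lambda$. ∎

**Remark 11.** *Synthetic inputs are essential in Theorem 6.* Consider one repeated input whose mean label lies in $[4\sqrt\lambda,5\sqrt\lambda]$. A subset that distills it must have mean label in $(0,8\sqrt\lambda]$, so it has at least $1/(8\sqrt\lambda)$ elements. For the Gaussian kernel, $O(L^2)$ synthetic examples suffice.

*Radial symmetry is not essential.* Suppose that $f$ has standard deviation $s\ge2\sqrt\lambda$ on the data, and take $\tau=\lambda$. Then $h_0$ differs by at least $s$ between two training inputs. Adding these as vertices makes $\psi$ unnecessary. For any kernel, Theorem 7 then gives $O((1+d_\lambda)M+1/s)$ examples, each a convex combination of two training inputs. Here $M$ is the degree needed for accuracy $\lambda^2$ on the edges. This covers, for example, normalized tangent kernels of networks with smooth activations.

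## 5 Lower bounds

A non-smooth kernel distinguishes tight clusters of synthetic inputs from one another. We show that, as a result, the predictor on each cluster is close to the cluster's mean label. That mean is a fraction with a small denominator, and we choose a target that avoids all such fractions.

The following lemma ensures that the original datasets also have hard labels.

**Lemma 12.** Let inputs $x_i$ have positive rational masses $p_i$ that sum to $1$. Let $f_0=\sum_ia_i\phi(x_i)$ satisfy $\|f_0\|<1/2$ and $\lambda|a_i|\le p_i/2$. Then some dataset with this input distribution and labels $\pm1$ has $\|f\|\le1/2$ and $\|f-f_0\|\le\lambda$.

*Proof.* The mean labels $f_0(x_i)+\lambda a_i/p_i$ lie in $(-1,1)$, and their KRR solution is exactly $f_0$. Repeat the inputs often enough to approximate these means by averages of signs. The KRR solution depends continuously on the means. ∎

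### 5.1 Every non-smooth radial kernel

**Theorem 13.** Let $k$ be radial and not smooth. There is $a>0$ such that, for every $K\ge1$, the following holds for arbitrarily small $\lambda$ and in every dimension.

There is a dataset in the unit ball, with labels $\pm1$, $\|f\|\le1/2$ and $O(KL)$ distinct inputs, that has the following property. If KRR with any ridge parameter $\lambda'\ge\lambda^K$, trained on $m$ hard-label examples, gives
$$\|g-f\|_X^2\le K\lambda\qquad\text{and}\qquad\|g\|\le K,$$
then $m>\lambda^{-a}$.

For a Matérn kernel this holds for all sufficiently small $\lambda$, with $a=\min\{1,1/(2\nu)\}/40$.

*Proof.* Implied constants may depend on $\mu$ and $K$.

**Choosing a scale.** Let $T(t)=\mu([t,\infty))$, which is positive and tends to $0$. Put
$$\bar T(t)=\frac1t\int_0^tT(v)\,dv=\int\min\{1,v/t\}\,\mu(dv).$$
We claim that, for some $b\in(0,1]$, we have $\bar T(t)=O(T(t)^b)$ along a sequence $t\to\infty$. There are two cases.

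- Suppose $\sqrt t\,T(t)$ is bounded. Then $\bar T(t)=O(t^{-1/2})$. Some moment of $\mu$ is infinite, so for some $q\ge1$ we have $T(t)\ge t^{-q}$ for arbitrarily large $t$. Take $b=1/(2q)$.
- Suppose it is unbounded. Then there are arbitrarily large $t$ with $\sqrt v\,T(v)\le2\sqrt t\,T(t)$ for all $v\le t$. For these, $\bar T(t)\le4T(t)$. Take $b=1$.

For a Matérn kernel, $T$ is continuous and every large $t$ works, with $b=\min\{1,1/(2\nu)\}$.

Fix a large $t$ in the sequence, and set
$$\lambda=T(t)^8,\qquad a=b/40,\qquad m_0=\lambda^{-a},\qquad r=\lceil50KL\rceil.$$
For $\Lambda\ge1$ and $|x-x'|\le\Lambda/\sqrt t$, we have
$$\|\phi(x)-\phi(x')\|\le\Lambda\sqrt{2\bar T(t)}=O(\Lambda\lambda^{b/16}).\tag{6}$$

**The dataset.** The function $Q$ is continuous, tends to $0$ at $0$, and satisfies $Q(t^{-1/2})\ge e^{-\pi^2/2}\lambda^{1/8}$. So we may choose $\delta\le t^{-1/2}$ with $Q(\delta)=\lambda^{5/6}$.

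Take the inputs $x_i=i\delta e$ with masses $p_i=2^{-r}\binom ri$, for $0\le i\le r$. They lie in the unit ball, since $\bar T(1)/t\le\bar T(t)=O(\lambda^{b/8})$. By Lemma 9, the wave packet with these centers satisfies
$$\|\psi\|=\Omega(\lambda^{5/12}L^{-1/4}),\qquad\sup|\psi|\le2\lambda^{5/8}.\tag{7}$$
Apply Lemma 12 to
$$f_0=cu+\frac{\psi}{8\|\psi\|},\qquad u=\sum_ip_i\phi(x_i),\qquad c=\frac14+\frac1{8m_0}.$$
Its hypotheses hold for small $\lambda$, by (7) and because $c+1/8<1/2$.

Suppose that a set of size $m\le m_0$ meets the two conditions of the theorem. Then $\|g-f_0\|_X=O(\sqrt\lambda)$. The coefficients of both $u$ and $\psi$ have absolute values $p_i$, so
$$|\langle g-f_0,\psi\rangle|+|\langle g-f_0,u\rangle|=O(\sqrt\lambda).\tag{8}$$

**The ridge is small, and some synthetic input is near the data.** By (7) and (8),
$$\langle g,\psi\rangle\ge\|\psi\|/8-\sup|\psi|-O(\sqrt\lambda)\ge\sqrt\lambda.$$
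Use (2) with $\lambda'$ in place of $\lambda$. It gives $\max_j|\psi(s_j)|\ge\lambda'\sqrt\lambda$. This has two consequences. First, $\lambda'\le2\lambda^{1/8}$ by (7). Second, $\lambda'\sqrt\lambda\ge\lambda^{K+1/2}>2^{-r}$, so by Lemma 9(c) some input $s_{j_0}$ is within $2r\delta$ of the data.

**The residuals in its cluster nearly cancel.** Join two synthetic inputs if their distance is at most $\sqrt{4KL/t}$. Let $U$ be the set of indices in the connected component of $s_{j_0}$.

Fix $v\ge t$ and consider $\sum_{i,j}\alpha_i\alpha_je^{-v|s_i-s_j|^2/2}$. Pairs in different components contribute at most $(\sum_j|\alpha_j|)^2\lambda^{2K}\le1$ in absolute value. Each component contributes a nonnegative amount. The Gaussian matrix with parameter $v$ is the entrywise square of the one with parameter $v/2$, so Theorem 4 applies to $U$. Integrating over $v\ge t$ gives
$$K^2\ge\|g\|^2\ge T(t)\Big(\frac1{|U|}\Big(\sum_{j\in U}\alpha_j\Big)^2-1\Big).$$
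Recall that $T(t)=\lambda^{1/8}$ and $\sigma_j-g(s_j)=m\lambda'\alpha_j$. We conclude that
$$\frac1{|U|}\Big|\sum_{j\in U}(\sigma_j-g(s_j))\Big|=O(m\lambda'\lambda^{-1/16})=O(m_0\lambda^{1/16}).\tag{9}$$

**The contradiction.** The cluster and the data together have diameter $O(m_0L/\sqrt t)$. Put $\varepsilon=m_0L\lambda^{b/16}$. By (6), $\|\phi(s_j)-u\|=O(\varepsilon)$ for $j\in U$. In particular, $\|u\|^2=1-O(\varepsilon)$. By (7) and (8), for every $j\in U$,
$$g(s_j)=\langle g,u\rangle+O(\varepsilon)=c\|u\|^2+O\Big(\frac{\sup|\psi|}{\|\psi\|}+\sqrt\lambda+\varepsilon\Big)=c+O(\varepsilon).$$
By (9), the mean label of $U$ is therefore $c+O(\varepsilon)$.

This mean is a fraction with denominator at most $m_0$. It either equals $1/4$ or differs from $1/4$ by at least $1/(4m_0)$. In both cases it differs from $c$ by at least $1/(8m_0)$. Hence
$$1=O(m_0\varepsilon)=O(L\lambda^{b/80}),$$
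which is false for small $\lambda$. ∎

For Matérn kernels, combine Theorem 13 with Proposition 10 when $\nu\le6$, and with Theorem 6 for $q=\lceil\nu\rceil-1$ when $\nu>6$. For all small $\lambda$, this gives
$$\lambda^{-1/(100(1+\nu))}\le P_k(\lambda)\le O(\lambda^{-3/\nu}).$$

### 5.2 The Laplace kernel

For this kernel, the unary encoding of Proposition 10 is optimal. A polynomial lower bound also remains when the condition on $\|g\|$ is dropped.

**Theorem 14.** Let $k(x,x')=e^{-|x-x'|}$ on $\mathbb R$. The datasets below lie in $[-1,1]$, have labels $\pm1$, and satisfy Assumption 1.

(i) For every integer $1\le J\le1/(200\sqrt\lambda)$, there is a dataset with $3J$ equally spaced distinct inputs and $m^*>10^{-4}J/\sqrt\lambda$.

(ii) For all small $\lambda$, there is a dataset with $d_\lambda=O(1)$ on which the condition $\|g-f\|_X^2\le8\lambda$ alone forces $m>\lambda^{-1/10}$.

In (i) we have $d_\lambda\le3J$, so Proposition 10 gives $1+d_\lambda\asymp J$ and $m^*\asymp(1+d_\lambda)/\sqrt\lambda$. At the largest $J$, this reads $m^*\asymp d_\lambda^2$.

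*Proof.* For this kernel, $\|g\|^2=\frac12\int(g^2+g'^2)$. With $\gamma=m\lambda$, equation (2) gives, in the sense of distributions,
$$g''=g-\frac2\gamma\sum_j(\sigma_j-g(s_j))\,\delta_{s_j}.\tag{10}$$
Let $\ell=10^4\lambda J$. For a center $z$, define
$$B_z=\frac{30\sqrt\lambda}{\sinh\ell}\Big(\cosh\ell\cdot\phi(z)-\tfrac12\phi(z-\ell)-\tfrac12\phi(z+\ell)\Big).$$
This function vanishes outside $(z-\ell,z+\ell)$ and has maximum $B_z(z)=30\sqrt\lambda$. Also $\|B_z\|^2=900\lambda\coth\ell\le0.18/J$.

**Proof of (i).** Let $z_i=3i\ell$ for $1\le i\le J$. Give mass $1/(3J)$ to each of $z_i-\ell$, $z_i$ and $z_i+\ell$. The functions $B_{z_i}$ are orthogonal, so $f_0=\sum_iB_{z_i}$ has $\|f_0\|^2\le0.18$. Its coefficients are at most $60\sqrt\lambda/\ell\le1/(6J\lambda)$ in absolute value. Thus Lemma 12 applies.

Suppose that a set of size $m\le10^{-4}J/\sqrt\lambda$ distills this dataset. Then $\|g-f_0\|_X^2\le9\lambda$ and $\int g'^2\le2$. By Markov's inequality, some interval $I=[z-\ell,z+\ell]$ with $z=z_i$ has all three of the following properties:

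- $|g-f_0|\le11\sqrt\lambda$ at its three data points;
- $\int_Ig'^2\le8/J$;
- it contains at most $4m/J$ synthetic inputs.

By Cauchy–Schwarz, $g\le11\sqrt\lambda+\sqrt{16\ell/J}=411\sqrt\lambda$ on $I$. Let $I'\subset I$ be the component of $\{g>11\sqrt\lambda\}$ that contains $z$. On $I'$, the function $g$ rises by at least $8\sqrt\lambda$ to the left of $z$, and falls by at least $8\sqrt\lambda$ to its right.

Since $g>0$ on $I'$, integrating (10) gives $g'=A-2Z/\gamma$ there. Here $Z$ is integer-valued and $A$ is nondecreasing. The total increase of $A$ is at most
$$411\sqrt\lambda\Big(2\ell+\frac{8m}{J\gamma}\Big)<\frac1\gamma.$$
Let $E$ be the set of points of $I'$, other than synthetic inputs, where $|g'|\le1/(2\gamma)$. Two values of $Z$ on $E$ differ by less than $1$, so they are equal. Hence $g'$ is nondecreasing on $E$. On the other hand,
$$\int_{I'\setminus E}|g'|\le2\gamma\int_Ig'^2\le\frac{16\gamma}J<8\sqrt\lambda.$$
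So $g'$ must be positive somewhere in $E$ to the left of $z$, and negative somewhere in $E$ to its right. This is a contradiction.

**Proof of (ii).** Take $J=1$, $m_0=\lambda^{-1/10}$ and $c=1/(2m_0)$. Put mass $1/6$ at each of $-\ell$, $0$ and $\ell$. Spread the remaining mass uniformly over a grid in $[-2\ell,2\ell]$ with mesh at most $\lambda^2$. Apply Lemma 12 to $f_0=c\phi(0)+B_0$.

Every input satisfies $\|\phi(x)-\phi(0)\|^2\le4\ell$. So the eigenvalues of $\Sigma$ other than the largest sum to at most $4\ell$, and $d_\lambda\le1+4\ell/\lambda=O(1)$.

Suppose that $m\le m_0$ and $\|g-f\|_X^2\le8\lambda$. Then $\|g-c\|_X^2=O(\lambda)$. By (2), $g$ is $(1/\lambda)$-Lipschitz. A deviation $|g-c|=s\ge\lambda^{1/3}$ at any point of $[-2\ell,2\ell]$ therefore forces a deviation of at least $s/2$ on data of mass $\Omega(\min\{s,1\})$. It follows that
$$g=c+O(\lambda^{1/3})>0\qquad\text{on }[-2\ell,2\ell].$$

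At the three heavy points, $|g-f_0|\le8\sqrt\lambda$. Hence $g(0)>g(\pm\ell)$, and $g$ is not convex on $[-\ell,\ell]$. By (10), some synthetic input lies in $(-\ell,\ell)$.

Each of $[-2\ell,-\ell]$ and $[\ell,2\ell]$ contains an open interval of length $\ell/(m+1)$ without synthetic inputs. By the mean value theorem, each such interval contains a point where $|g'|=O(m\lambda^{-2/3})$. Integrate (10) between these two points. For the nonempty set $U$ of examples between them, we obtain
$$\Big|\sum_{j\in U}(\sigma_j-g(s_j))\Big|=O(m^2\lambda^{1/3}).$$
So the mean label of $U$ is $c+O(m_0^2\lambda^{1/3})$. But this mean is either $0$ or at least $1/m_0$ in absolute value. Thus $1=O(m_0^3\lambda^{1/3})=O(\lambda^{1/30})$, which is false for small $\lambda$. ∎

## 6 Conclusion

For radial kernels, synthetic inputs can replace real-valued labels at subpolynomial cost exactly when the kernel is smooth. For the Gaussian kernel the cost is polylogarithmic. For the Laplace kernel, one real label can be worth order $\lambda^{-1/2}$ hard-label examples, and no kernel has a larger price.

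Several questions remain open. The construction uses Brouwer's theorem and large constants, so it proves existence without giving a practical algorithm. It treats two label values and the squared loss. For Matérn kernels other than the Laplace kernel, the exponent of the price is determined only up to a constant factor.
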